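# HOW MANY NUISANCE PARAMETERS MAKE THE PSEUDOTRUE PARAMETER UNIQUE?

Claude

*Autonomous unpublished manuscript*

Under regularity conditions, Bayes estimators in a possibly incorrect model converge if the pseudotrue parameter is unique. The Cauchy location model lacks this uniqueness and gains it when a scale parameter is added. We prove a lower bound for the dimension of continuously parametrized models whose pseudotrue parameters are always unique and satisfy a compactness condition. Consider a symmetric unimodal location family with finite moments up to order $\nu$. If such a model contains this family, or only majorizes it up to a constant factor, it has at least $1+1/\nu$ parameters. Thus one nuisance parameter suffices for the Student family exactly when $\nu\ge1$, and no finite number suffices for logarithmic tails.

If subprobability densities and arbitrary parameter sets are admitted, the order $1+1/\nu$ is attained by a majorizing model. In the same setting, a smooth family of this type has a finite-dimensional enlargement with unique pseudotrue parameters if and only if $\nu>0$. With probability densities we construct a regular majorizing model with $O(1+\nu^{-2})$ parameters and strongly consistent Bayes estimators. The constructions assume true distributions with a bounded density and a finite moment of positive order.

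*AMS subject classifications.* 62F12, 62F15, 62F35.

*Key words and phrases.* Incorrect parametric models, pseudotrue parameter, inconsistent Bayes estimates, heavy tails, Helly's theorem.

## 1. Introduction

In an incorrect parametric model the posterior distribution concentrates on the set of pseudotrue parameters, which minimize the Kullback–Leibler divergence [Berk (1966)]. Bunke and Milhaud (1998), referred to as B–M, proved the strong consistency of Bayes estimators on unbounded parameter sets when this set is a single point.

Their paper discusses two models in which uniqueness and consistency fail. One is a normal model whose variance depends on the mean. The other is the Cauchy location model of Diaconis and Freedman (1986). In both, a free scale parameter restores uniqueness, and the Cauchy location-scale model is Example 3 of B–M. This suggests that their uniqueness assumption could always be secured by adding a few nuisance parameters.

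The earlier results known to us concern particular enlargements. Copas (1975) proved that the Cauchy location-scale likelihood is unimodal. Kent and Tyler (1991) and Dudley, Sidenko and Wang (2009) treated Student models. For fewer than one degree of freedom, Gabrielsen (1982) and Kent and Tyler (1991) observed that adding a scale no longer gives uniqueness. This does not exclude another nuisance parameter, or several. Frongillo and Kash (2021) give dimension bounds for loss functions with unique minimizers, but for the different problem of recovering a prescribed functional.

We study three problems.

1. Bound from below the dimension of any enlargement with unique pseudotrue parameters, without assuming differentiability, concavity or equivariance.
2. Determine how this dimension depends on the tails of a location family.
3. Decide which location families admit a finite-dimensional enlargement at all.

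Theorem 2.1 answers the first by an inequality for the upper and lower envelopes of a model. Theorem 2.2 translates nonuniqueness into divergence of Bayes estimators. Section 3 answers the second for majorizing models and the third for smooth families, in both cases with subprobability densities admitted. Section 4 gives a majorizing model to which the consistency theorem of B–M applies.

Some of the tools are adapted from elsewhere. The relation between unique risk minimizers and convexity of a set of losses is known; see van Erven, Grünwald, Mehta, Reid and Williamson (2015). Our Lemma A.2 is a variant of the topological theorem of Helly (1930). The counting of heavy intervals in Appendix A.2 was suggested by the frequency summaries of Misra and Gries (1982).

We now fix the setting. The observations $X_1,X_2,\dots$ are i.i.d. in $R^k$ with distribution $G$. Let $G_0$ be a distribution with a positive density $g_0$ w.r.t. a $\sigma$-finite measure $\mu$. Let $\mathscr G$ be the class of distributions whose density $g$ has $g/g_0$ bounded away from $0$ and $\infty$. We write $E$ and $E_0$ for expectations under $G$ and $G_0$. Uniqueness is required only on $\mathscr G$, which strengthens the lower bounds.

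A *model of dimension $D\ge1$* is a family $\mathscr Q=\{q_\eta:\eta\in H\}$ of positive functions with $\int q_\eta\,d\mu\le1$, where $H$ is any subset of $R^D$. It is *proper* if all these integrals equal $1$. For Lebesgue measure, the missing mass may be regarded as an atom at the origin, which a.s. does not enter the likelihood. The set $H_G$ of pseudotrue parameters consists of the minimizers of

$$K_G(\eta)=E\log[g(X)/q_\eta(X)].\tag{1.1}$$

We call $\mathscr Q$ an *enlargement* of a family $\mathscr P$ if $\mathscr P\subset\mathscr Q$. It *covers* $\mathscr P$ if there is a constant $\Gamma$ such that each $p\in\mathscr P$ satisfies $p\le\Gamma q_\eta$ for some $\eta$. Passing to a covering model increases the minimal divergence by at most $\log\Gamma$.

EXAMPLE 1. The Student location family with $\nu>0$ degrees of freedom consists of the translates of

$$f(x)=c_\nu(1+x^2/\nu)^{-(\nu+1)/2}.\tag{1.2}$$

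EXAMPLE 2. Logarithmic tails are used to make Bayes procedures robust against outliers [Desgagné (2015)]. An analytic density of this kind is

$$f(x)=c\,(e+x^2)^{-1/2}[\log(e+x^2)]^{-2}.\tag{1.3}$$

It has no finite moment of positive order.

## 2. A lower bound for the dimension

We call a model *unambiguous* if it satisfies the following conditions.

B1: The map $\eta\mapsto\log(q_\eta/g_0)$ is continuous from $H$ into $L^1(G_0)$.

B2: For any finitely many members of $\mathscr G$, some compact subset of $H$ contains a pseudotrue parameter of each of their mixtures.

B3: For every $G\in\mathscr G$, the set $H_G$ is a single point.

We call a proper model *regular* if it meets assumptions A1–A4 of B–M for $G_0$. These are:

- $H$ is closed and convex and has interior points.
- $q_\eta(x)$ is bounded, and continuously differentiable in $\eta$.
- Near each point of $H$, the functions $|\log(q_\eta/g_0)|$ have a $G_0$-integrable envelope.
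- The moment of order $4(D+1)$ of the score under $q_\eta$ grows at most polynomially in $\|\eta\|$.
- The affinity $\int(q_\eta g_0)^{1/2}d\mu$ is $O(\|\eta\|^{-b})$ for some $b>0$.

Throughout, priors have a positive continuous Lebesgue density of at most polynomial growth. Loss functions satisfy assumption A6 of B–M, that is,

$$(c_1\|t-\eta\|^{b_1})\wedge c_2\le\Lambda(t,\eta)\le c_3\|t-\eta\|^{b_2}\tag{2.1}$$

with positive constants. A Bayes estimator $\hat\eta_n$ is a measurable, symmetric function of the sample which minimizes the posterior expected loss.

We use Theorems 2.1 and 2.2 of B–M in the following form. In a regular model and for $G\in\mathscr G$, the set $H_G$ is compact and nonempty, and all posterior moments of $\operatorname{dist}(\eta,H_G)$ tend to zero a.s. If $H_G$ is a single point, $\hat\eta_n$ converges to it a.s.

REMARK 1. Regular models satisfy B1 by dominated convergence. They satisfy B2 because $K_G(\eta)\ge-2\log\int(q_\eta g)^{1/2}d\mu$. For them, B3 is the only additional requirement.

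THEOREM 2.1. *Let $\mathscr Q$ be an unambiguous model of dimension $D$. Let $\overline q$ and $\underline q$ be the pointwise maximum and minimum of finitely many of its members, and put*

$$A(s)=\int\overline q^{\,s}\,\underline q^{\,1-s}\,d\mu .$$

*Then*

$$A\Big(\frac1{D+1}\Big)\le1\tag{2.2}$$

*and*

$$D\int_0^{1/D}A(s)\,ds\le1.\tag{2.3}$$

PROOF. Partition the sample space, up to null sets, into sets $B_1,\dots,B_N$ with $a_i=G_0(B_i)>0$, such that $\overline q$ coincides on $B_i$ with one of the chosen members, say $q_{\eta_i}$. Put

$$m_i(\eta)=E_0[\log(q_\eta/g_0)\mid B_i],\qquad m_0=\sum_ia_im_i .$$

Define $\overline m_i$, $\underline m_i$ and $\underline m_0$ in the same way from the envelopes. Jensen's inequality gives $\sum a_ie^{m_i}\le1$ and $m_0\le0$. Hence, for $0<\varepsilon<1$, the functions $L_i=(1-\varepsilon)m_i+\varepsilon m_0$ satisfy

$$\sum_ia_ie^{L_i(\eta)}\le1,\qquad\eta\in H.\tag{2.4}$$

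For a probability vector $w$, maximizing $w\cdot L$ is the same as minimizing $K_G$ for

$$G=(1-\varepsilon)\sum_i w_iG_0(\cdot\mid B_i)+\varepsilon G_0\in\mathscr G .$$

By B1–B3, $L$ is continuous, each $w\cdot L$ has a unique maximizer, and these maximizers lie in a compact set. We replace $H$ by this set together with the $\eta_i$. With the unit vectors $e_i$ we have

$$L(\eta_i)\ge b+c_ie_i,\tag{2.5}$$

where $b_i=(1-\varepsilon)\underline m_i+\varepsilon\underline m_0$ and $c_i=(1-\varepsilon)(\overline m_i-\underline m_i)\ge0$.

In Appendix A.1 we deduce from these properties that

$$\sum_ia_ie^{b_i+c_i/(D+1)}\le1,\qquad\int_0^1\sum_ia_ie^{b_i+tc_i/D}\,dt\le1\qquad\text{(Lemma A.4)}.\tag{2.6}$$

Let $\varepsilon\to0$. Then refine the partition along a sequence generating a $\sigma$-field for which $\overline q/g_0$ and $\underline q/g_0$ are measurable. Martingale convergence and Fatou's lemma give (2.2) and (2.3). □

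EXAMPLE 3. Let $p_0>0$ and $p_1,\dots,p_N$ be probability densities. Suppose that an unambiguous model contains all mixtures $(1-\varepsilon)p_0+\varepsilon p_i$ with $0<\varepsilon<1$. Their envelopes satisfy

$$A(s)\ge(1-\varepsilon)\int p_0\Big(1+\varepsilon\frac{\max_ip_i}{p_0}\Big)^sd\mu=1+\varepsilon\Big(s\int\max_ip_i\,d\mu-1\Big)+o(\varepsilon).$$

So (2.2) gives $D+1\ge\int\max_ip_i\,d\mu$. For translates of one density the integral can be arbitrarily large. Thus the two-component normal location mixtures have no unambiguous enlargement of finite dimension.

For point masses on $N$ outcomes we get $D\ge N-1$, which the multinomial model attains. The exponent in (2.2) therefore cannot be increased.

The next result shows what a failure of B3 means for Bayes estimators. The phenomenon is known for finitely many competing values [Berk (1966); B–M, Section 3; Huggins and Miller (2023)]. We include the version we need.

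THEOREM 2.2. *Let $\mathscr Q$ be regular and identifiable. Suppose that on each compact set $\log q_\eta(x)$ is Lipschitz in $\eta$, with a constant in $L^2(G_0)$. If $\mathscr Q$ is not unambiguous, there is a $G\in\mathscr G$ under which every sequence of Bayes estimators a.s. fails to converge.*

PROOF. By Remark 1, some $H_G$ has at least two points. Let $H'$ be the intersection of $H$ with a closed ball containing the unit neighborhood of $H_G$. Fix $\eta_0\in H_G$. The posterior conditioned on $H'$ has a density w.r.t. the prior proportional to

$$\exp\{\sqrt n\,Z_n(\eta)-n[K_G(\eta)-K_G(\eta_0)]\},\tag{2.7}$$

where $Z_n$ is the empirical process of $\log(q_\eta/q_{\eta_0})$.

By the Lipschitz condition, $Z_n$ converges in distribution in $C(H')$ to a centered Gaussian process $Z$ [van der Vaart (1998), Example 19.7]. By identifiability, its increments between distinct points of $H_G$ have positive variance. A continuous Gaussian process with this property a.s. has a unique maximizer $\tau$ on the compact set $H_G$ [Kim and Pollard (1990), Lemma 2.6]. By symmetry, $P(\tau=\eta)\le\frac12$ for each $\eta$.

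Take versions with $Z_n\to Z$ uniformly a.s. Outside any neighborhood of $\tau$, the exponent in (2.7) is eventually below $\sqrt n(Z(\tau)-c)$ for some $c>0$. Within distance $1/n$ of $\tau$ it is $\sqrt n(Z(\tau)+o(1))$, and this set has prior mass at least of order $n^{-D}$. So the conditioned posterior concentrates around its mean $m_n$, and $m_n\to\tau$ in distribution.

Theorem 2.1 of B–M controls the complement of $H'$. Therefore the posterior expectation of $\|\eta-m_n\|^{b_2}$ tends to zero in probability, and by (2.1) so does $\hat\eta_n-m_n$. Thus $\hat\eta_n$ has a nondegenerate limit law. If it converged with positive probability, the Hewitt–Savage law would make it converge a.s. to a constant. □

## 3. Location models

From now on $\mu$ is Lebesgue measure on $R^1$. We assume that $g_0$ is bounded and that $G_0$ has a finite moment of some positive order. Then $E_0|\log g_0|<\infty$. The lower bounds do not use these assumptions on $G_0$.

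Let $f$ be a positive, bounded, symmetric density, nonincreasing on $[0,\infty)$, and put

$$\nu=\sup\Big\{\beta\ge0:\int|x|^\beta f(x)\,dx<\infty\Big\}\in[0,\infty].\tag{3.1}$$

Let $D(f)$ be the smallest dimension of an unambiguous model covering $\mathscr P_f=\{f(\cdot-\vartheta):\vartheta\in R^1\}$. We put $D(f)=\infty$ if there is none.

THEOREM 3.1. *There is an absolute constant $C$ such that*

$$1+\frac1\nu\le D(f)\le C\Big(1+\frac1\nu\Big).\tag{3.2}$$

*In particular, $D(f)=\infty$ if $\nu=0$.*

PROOF. Let an unambiguous model of dimension $D$ cover $\mathscr P_f$. For a positive integer $R$, choose members covering the translates with $\vartheta=0,1,\dots,R$. On $[0,R]$ their envelopes satisfy $\overline q\ge f(1)/\Gamma$ and $\underline q\ge f(R)/\Gamma$. By (2.3),

$$RD\int_0^{1/D}f(1)^sf(R)^{1-s}\,ds\le\Gamma .$$

The integrand is nondecreasing in $s$. Hence $f(R)=O(R^{-1/(1-s)})$ for every $s<1/D$, and so $\nu\ge s/(1-s)$. Letting $s\uparrow1/D$ gives the lower bound. The upper bound is proved in Appendix A.2. □

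THEOREM 3.2. *Suppose in addition that $\log f$ has bounded continuous derivatives of orders $1$, $2$ and $3$, and that $E_0|\log f|<\infty$. Then $\mathscr P_f$ has an unambiguous, not necessarily proper, enlargement of finite dimension if and only if $\nu>0$.*

PROOF. Necessity follows from Theorem 3.1. Sufficiency is proved in Appendix A.3. □

REMARK 2. For the Student family (1.2), the index (3.1) is the number of degrees of freedom. If $\nu\ge1$, the location-scale model is unambiguous (Remark 5), so $D(f)=2$. If $\nu<1$, then $D(f)\ge3$, and no choice of a single nuisance parameter gives uniqueness. The Cauchy example of B–M is thus the exact boundary.

REMARK 3. For (1.3), every finite-dimensional enlargement satisfying the hypotheses of Theorem 2.2 has a.s. divergent Bayes estimators under some $G\in\mathscr G$. We may take $G_0$ to be normal, so the true distribution need not have heavy tails. Divergence refers to convergence to a point. We make no statement about the weaker property $\operatorname{dist}(\hat\eta_n,H_G)\to0$.

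REMARK 4. The models constructed for Theorems 3.1 and 3.2 are not proper, and their parameter sets need not be closed or convex. They show that the lower bound has the right order in the generality in which it is proved. We do not claim consistency of Bayes estimators in them. Whether the Student family with $0<\nu<1$ has a *proper* unambiguous enlargement of finite dimension remains open.

## 4. A regular covering model

THEOREM 4.1. *Let $r$ be a positive integer with $f(x)=O(|x|^{-1-1/r})$; any $r>1/\nu$ will do. Then $\mathscr P_f$ is covered by a regular unambiguous model of dimension $r(r+3)/2$. In this model, Bayes estimators converge a.s. to the pseudotrue parameter under every $G\in\mathscr G$.*

PROOF. Peano's curve $h_0:[-\frac12,\frac12]\to[-\frac12,\frac12]^r$ preserves Lebesgue measure and is Hölder continuous with exponent $1/r$ [Milne (1980)]. Inserting $2r$ leading digits $1$ in its ternary definition shows that $h_0(9^{-r}t)=h_0(t)/9$. So $h(x)=\lim_n9^nh_0(9^{-rn}x)$ is a measure-preserving map $R^1\to R^r$ with the same Hölder bound.

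Let $\eta=(m,S)$, where $m\in R^r$ and $S\ge I$ is a symmetric matrix, and put

$$Q_\eta(y)=\det S+(y-m)^TS^{-1}(y-m),\qquad q_\eta(x)=c_rQ_\eta(h(x))^{-(r+1)/2}.\tag{4.1}$$

This is an $r$-variate Cauchy density composed with $h$, so the model is proper. For $\eta=(h(\vartheta),I)$ we have $q_\eta(x)\ge c(1+|x-\vartheta|)^{-1-1/r}$. Hence the model covers $\mathscr P_f$.

Since $S\ge I$, the densities and scores are bounded. Also, $\log(q_\eta/g_0)$ is $G_0$-integrable. In the operator norm,

$$Q_\eta(y)\ge\|S\|+\|y-m\|^2/\|S\|\ge\max(\|S\|,\|y-m\|).$$

For large $R=\|\eta\|$ it follows that $q_\eta(x)=O(1/R)$ on $|x|\le R^{1/2}$. The affinity is therefore at most $O(R^{-1/4})+G_0(|x|>R^{1/2})^{1/2}$. Thus the model is regular.

Uniqueness follows by the geodesic convexity argument of Auderset, Mazza and Ruh (2005). Write $Q_\eta(y)=v^TAv$ with $v=(y,1)$. The parameters correspond to the positive definite matrices $A$ with determinant $1$ and upper left block at most $I$. Diagonalize two distinct such forms $A_0,A_1$ simultaneously, and take geometric means of their coefficients. The resulting form $A$ has determinant $1$, and by the Cauchy–Schwarz inequality,

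$$(v^TAv)^2\le(v^TA_0v)(v^TA_1v),\qquad v\in R^{r+1}.\tag{4.2}$$

Taking $v=(y,0)$ shows that $A$ belongs to the model. Equality holds only on finitely many proper subspaces, which $(h(X),1)$ a.s. avoids. So $A_0$ and $A_1$ cannot both minimize $K_G$. Theorem 2.2 of B–M completes the proof. □

REMARK 5. For $r=1$, drop the constraint on $S$. Up to a constant, the negative Student location-scale log-density is $\frac{\nu+1}2\log v^TAv+\frac{\nu-1}2\log A_{11}$. For $\nu\ge1$, (4.2) then gives the known uniqueness used in Remark 2. Condition B1 is clear. Condition B2 holds because the affinity tends to zero outside compact sets.

## APPENDIX

### A.1. Lemmas for Theorem 2.1

Let $H\subset R^D$ be compact and $L:H\to R^N$ continuous. Assume that for each $w$ in the probability simplex $\Delta$, the function $w\cdot L$ has a unique maximizer $T(w)$, with maximum $\Phi(w)$. By compactness, $T$ is continuous. For a nonempty index set $J$, let $\Delta_J$ be the corresponding face and put

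$$s_J(u)=\min_{w\in\Delta_J}[\Phi(w)-w\cdot u],\qquad u\in R^N.\tag{A.1}$$

We omit $J$ when it contains all indices. Note that $s_J(u)\ge0$ if, on $J$, the vector $u$ lies below a convex combination of values of $L$.

LEMMA A.1. *There is exactly one point $\rho_J(u)\in H$ with $L_i(\rho_J(u))\ge u_i+s_J(u)$ for all $i\in J$. It equals $T(w)$ for every minimizer $w$ in* (A.1), *and equality holds when $w_i>0$. The map $\rho_J$ is continuous.*

PROOF. Let $w$ be a minimizer, $i\in J$ and $w_t=(1-t)w+te_i$. Then

$$s_J(u)\le w_t\cdot[L(T(w_t))-u]\le(1-t)s_J(u)+t[L_i(T(w_t))-u_i].$$

Subtract $(1-t)s_J(u)$, divide by $t$ and let $t\downarrow0$. This shows that $T(w)$ satisfies the inequalities. Their $w$-average is an equality, which gives equality when $w_i>0$. Any point satisfying them maximizes $w\cdot L$ and so equals $T(w)$. Continuity follows from uniqueness, compactness and the continuity of $s_J$. □

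LEMMA A.2. *Given $I$ and $u$, let $J$ be a minimal subset of $I$ with $s_J(u)=s_I(u)$. Then $|J|\le D+1$. If $|J|=D+1$, then $T(\Delta_J)$ is a neighborhood of $\rho_J(u)$ in $R^D$.*

PROOF. By minimality, all minimizers in (A.1) lie in the relative interior of $\Delta_J$. The same holds for $u'$ near $u$. Lemma A.1 gives

$$L_i(\rho_J(u'))=u'_i+s_J(u'),\qquad i\in J.$$

Thus $\rho_J$ is continuous and injective on a small ball around $u$ in the affine space $\{u+v:v\in R^J,\ \sum v_i=0\}$. This space has dimension $|J|-1$. Both assertions follow from Brouwer's invariance of domain. □

LEMMA A.3. *Suppose that $s_J(u)\ge0$ whenever $|J|\le D$. For each $\delta>0$ there is a path $v:[0,1]\to\operatorname{conv}L(H)$ with concave coordinates such that $\max_tv_i(t)\ge u_i-\delta$ for all $i$.*

PROOF. The set $M=T(\Delta)$ is compact. Choose $\zeta\in M$ which is not an interior point of $M$ in $R^D$. For $n\ge2$ and

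$$(w,v^1,\dots,v^{n-1})\in\Delta\times(\operatorname{conv}L(H))^{n-1},$$

put $v^0=L(T(w))$, $v^n=L(\zeta)$ and $d_i=(u_i-\delta-\max_jv_i^j)_+$. Consider the continuous map

$$w\mapsto\frac{w+d}{1+\sum_id_i},\qquad v^j\mapsto L\Big(\rho\Big(\frac{v^{j-1}+v^{j+1}}2\Big)\Big),$$

whose first component is modeled on Nash (1951). By Brouwer's theorem it has a fixed point. There $v^j\in L(M)$, and the polygon through the points $(j/n,v^j)$ has concave coordinates by Lemma A.1. If $d=0$, we are done. Otherwise $w$ is proportional to $d$, so $\max_jv^j_i<u_i-\delta$ whenever $w_i>0$.

Suppose that the second case occurs for all $n$. Bounded concave functions are locally equi-Lipschitz. So along a subsequence the weights converge to some $w$, and the polygons converge to some $v$, pointwise on $[0,1]$ and locally uniformly on $(0,1)$. The limit has concave coordinates and values in $L(M)$. With $I=\{i:w_i>0\}$,

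$$v(0)=L(T(w)),\qquad v(1)=L(\zeta),\qquad v_i(t)\le u_i-\delta\quad(i\in I).\tag{A.2}$$

If $\eta\in M$ and $L(\eta')\ge L(\eta)$, uniqueness of maximizers gives $\eta'=\eta$. In particular, $L$ is a homeomorphism of $M$ onto $L(M)$. The one-sided limits of $v$ at $0$ and $1$ belong to $L(M)$ and, by concavity, majorize the endpoint values. They therefore equal these values. Hence $v=L\circ\gamma$ for a continuous path $\gamma$ in $M$ from $T(w)$ to $\zeta$.

Let $t$ be the last time at which $\gamma(t)\in T(\Delta_I)$. Then $s_I(v(t))=0$. Choose a minimal $J\subset I$ with $s_J(v(t))=0$. If $|J|\le D$, then (A.2) gives $s_J(v(t))\ge s_J(u)+\delta>0$, which is false. So by Lemma A.2, $T(\Delta_J)$ is a neighborhood of $\rho_J(v(t))=\gamma(t)$. This contradicts the choice of $t$ if $t<1$, and the choice of $\zeta$ if $t=1$. □

LEMMA A.4. *Conditions* (2.4) *and* (2.5) *imply* (2.6).

PROOF. Let $u=b+c/(D+1)$. Averaging (2.5) over $i\in J$ gives $s_J(u)\ge0$ whenever $|J|\le D+1$. By Lemma A.2, $s(u)\ge0$. So $L(\rho(u))\ge u$, and (2.4) gives the first inequality.

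For the second we restrict $H$ to $H_b=\{\eta:L(\eta)\ge b\}$, which is compact and contains the $\eta_i$. We must check that maximizers remain unique. Given $w\in\Delta$, let

$$O=\Big\{v:\ v_i>b_i\text{ for all }i,\ \ w\cdot v>\max_{H_b}w\cdot L\Big\}.$$

This open convex set is disjoint from the convex set $\{v:s(v)\ge0\}$, by Lemma A.1. Since $O$ is closed under increasing coordinates, the two sets are separated by some $w'\in\Delta$. Thus $\Phi(w')\le\inf_Ow'\cdot v$. Every maximizer $\eta$ of $w\cdot L$ on $H_b$ has $L(\eta)$ in the closure of $O$, and so equals $T(w')$.

We may therefore apply Lemma A.3 to $H_b$ and $u=b+c/D$. Its hypothesis again follows by averaging (2.5). Each coordinate of the resulting path lies above a tent function with base $b_i$ and top at least $u_i-\delta$. Hence

$$\int_0^1e^{v_i(t)}dt\ge\int_0^1e^{b_i+t(c_i/D-\delta)}dt .$$

By (2.4) and convexity, $\sum a_ie^{v_i(t)}\le1$ for all $t$. Integrate and let $\delta\to0$. □

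### A.2. Proof of the upper bound in Theorem 3.1

Let $\nu>0$ and $\beta=\min(1,\nu/2)$. By monotonicity, $f(x)\le C_f(1+|x|)^{-1-\beta}$. We first construct a countable collection of building blocks, of which only $O(1/\beta)$ are nearly optimal for any one $G$. The model will consist of their geometric means.

We use the standard pair of shifted dyadic grids. Their intervals of level $j\ge0$ are

$$2^j[k,k+1)\qquad\text{and}\qquad2^j\big([k,k+1)+(-1)^j/3\big),\qquad k\in\mathbb Z.$$

Each grid is nested. Every interval of length $2^j/4$ lies in an interval of level $j$ of one of the grids.

Let $j_0$ be a sufficiently large integer, depending only on $\beta$ and $C_f$. Put $\delta_n=\lfloor j_n/4\rfloor$ and $j_{n+1}=j_n+\delta_n$. Then $6/5\le j_{n+1}/j_n\le5/4$ and $\delta_{n+1}\le2\delta_n$. Further, put

$$\alpha=\beta/160,\qquad\kappa=(1+\beta)\log2,\qquad B(j)=20\alpha j+\sqrt j,$$

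$$a(s)=\alpha\Big(1+\frac1{1+s}\Big),\qquad\omega_j(\sigma)=\int_0^\sigma a(j+1-t)\,dt,\qquad\Omega_n=\sum_{j_n\le j<j_{n+1}}\omega_j(1),$$

$$\phi_{y,j}(x)=\max(j,\log_2|x-y|).$$

Note that $\Omega_n\le2\alpha\delta_n$.

A *cell* $z$ of rank $n\ge0$ is an interval of level $j_{n+1}$ in either grid. Let $y_z$ be its midpoint and $z^*$ its union with its two neighbors. Let $\mathscr F(z)$ consist of the intervals $I\subset z^*$ of the same grid whose level $j(I)$ lies in $[j_n,j_{n+1})$. For $\sigma\in[0,1]^{\mathscr F(z)}$ define

$$u_{z,\sigma}=-\phi_{y_z,j_{n+1}}+\sum_{I\in\mathscr F(z)}\big[\sigma_I1_I-\omega_{j(I)}(\sigma_I)\big]+\Omega_n+B(j_n).\tag{A.3}$$

LEMMA A.5. *For all $z$ and $\sigma$, $\int\exp(\kappa u_{z,\sigma})\,dx\le\frac14$.*

PROOF. Replace $\omega_j(\sigma_I)$ by its lower bound $\alpha\sigma_I$. The integral is then convex in $\sigma$, so we may assume that $\sigma$ is the indicator of a set of $m$ intervals.

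A point lying in exactly $k$ of them, where $1\le k\le\delta_n$, lies in one of level at most $j_{n+1}-k$. Such points have measure at most $m2^{j_{n+1}-k}$. Summing over $k$ and adding the contribution of $k=0$ bounds the integral by

$$C_\beta(1+m)2^{-\alpha m}\,2^{-\beta j_n}\,2^{2(\Omega_n+B(j_n))}\le C'_\beta\,2^{-\beta j_n/2+2\sqrt{j_n}} .$$

This is at most $\frac14$ for large $j_0$. □

Fix $G\in\mathscr G$. Call a grid interval $I$ *heavy* if $G(I)>a(j(I)+1)$. The parent of a heavy interval is heavy. The minimal heavy intervals of one grid are disjoint, so both grids together have at most $2/\alpha$ of them. Let $Y$ be the set of their midpoints. Every heavy interval contains a point of $Y$.

The expectation $Eu_{z,\sigma}$ has a unique maximizer $\sigma$, whose coordinates do not depend on $z$. Since $\omega_j'$ increases from $a(j+1)$ to $a(j)$, this maximizer satisfies

$$\sigma_I=0\ \text{ if $I$ is not heavy},\qquad\sigma_I=1\ \text{ if $I$ is heavy and not minimal}.\tag{A.4}$$

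Denote the maximum by $V(z)$. Then

$$V(z)\le-E\phi_{y_z,j_{n+1}}+\delta_n+\Omega_n+B(j_n).\tag{A.5}$$

The right side tends to $-\infty$ as the rank or $|y_z|$ grows, uniformly over the mixtures of finitely many given distributions. So $V^*=\max_zV(z)$ exists. Call $z$ *good* if $V(z)\ge V^*-1$.

LEMMA A.6. *There are at most $126/\alpha$ good cells.*

PROOF. *Step 1: if $z$ is good, $\mathscr F(z)$ contains a heavy interval.* Otherwise, with $n$ the rank of $z$,

$$V(z)=-E\phi_{y_z,j_{n+1}}+\Omega_n+B(j_n).$$

Let $z'$ be the cell of rank $n+1$ in the same grid that contains $z$. At each level of $\mathscr F(z')$, set $\sigma=1$ on the interval containing $y_z$ and on its two neighbors, and $\sigma=0$ elsewhere. Then

$$u_{z',\sigma}\ge-\phi_{y_z,j_{n+1}}-2-2\Omega_{n+1}+B(j_{n+1}).$$

Thus $V(z')-V(z)\ge10\alpha\delta_n-2>1$, a contradiction.

*Step 2: exceptional cells.* Call a cell $z$ of rank $n$ *exceptional* if $\mathscr F(z)$ contains a minimal heavy interval, or if $Y\cap z^*$ has diameter greater than $2^{j_n}$.

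Each interval belongs to $\mathscr F(z)$ for at most three cells. In the second case, $z^*$ contains two consecutive points of $Y$ whose distance lies between $\alpha2^{j_n-1}$ and $3\cdot2^{j_{n+1}}$. For large $j_0$, a given pair allows at most two ranks, and six cells of each rank. So there are at most $(3+12)\cdot2/\alpha=30/\alpha$ exceptional cells.

*Step 3: the other good cells.* Let $z$ be good, of rank $n$ and not exceptional. By Step 1 we can choose $y\in Y\cap z^*$. Since $\mathscr F(z)$ contains a heavy interval but no minimal one, it contains a heavy interval at each of its levels. By (A.4), the optimal $\sigma$ therefore has $\sum_I\omega_{j(I)}(\sigma_I)\ge\Omega_n$.

Every heavy interval of level $j$ in $\mathscr F(z)$ lies within distance $2^{j+1}$ of $y$. Also $\phi_{y_z,j_{n+1}}\ge\phi_{y,j_{n+1}}-2$. Hence $u_{z,\sigma}\le-\phi_{y,j_n}+B(j_n)+3$, and

$$W_y(j_n):=-E\phi_{y,j_n}+B(j_n)\ge V^*-4.\tag{A.6}$$

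*Step 4: for fixed $y$,* (A.6) *holds for at most eight ranks.* Otherwise it holds at two levels $i$ and $k\ge4i$ of the sequence $(j_n)$. Choose $l=j_m\in[2i,5i/2]$ and write $l=(1-t)i+tk$. Both $l-i$ and $k-l$ are at least $l/2$, so

$$t(k-l)=\frac{(l-i)(k-l)}{k-i}\ge\frac l4\ge\delta_m.\tag{A.7}$$

Choose a grid interval of level $l$ containing $U=[y-2^{l-3},y+2^{l-3}]$, and let $z$ be its ancestor of level $j_{m+1}$. Set $\sigma=1$ on this interval and its ancestors in $\mathscr F(z)$, and $\sigma=0$ elsewhere. Then

$$u_{z,\sigma}\ge-\chi-1+B(l),$$

where $\chi=l$ on $U$ and $\chi=\phi_{y,j_{m+1}}$ outside $U$.

The function $(1-t)\phi_{y,i}+t\phi_{y,k}$ is everywhere at least $\phi_{y,l}$. Outside $U$ it is also at least $(1-t)(l-3)+tk$, which is at least $j_{m+1}-3$ by (A.7). So it is everywhere at least $\chi-3$. Taking expectations gives

$$V^*\ge(1-t)W_y(i)+tW_y(k)-4+\big[\sqrt l-(1-t)\sqrt i-t\sqrt k\big].$$

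The bracket equals

$$(\sqrt l-\sqrt i)\,\frac{\sqrt k-\sqrt l}{\sqrt k+\sqrt i}\ \ge\ \frac{\sqrt{j_0}}{20}.$$

For large $j_0$ this exceeds $8$, which contradicts (A.6).

A point $y$ lies in $z^*$ for six cells of each rank. So at most $48|Y|\le96/\alpha$ good cells are not exceptional. □

*Construction of the model.* Let $\pi$ be a finitely supported probability on the cells, and put $\pi(I)=\sum_{z:I\in\mathscr F(z)}\pi_z$. Let $0\le\lambda_I\le\pi(I)$, and put $\sigma_I=\lambda_I/\pi(I)$ when $\pi(I)>0$. Define

$$\log q_{\pi,\lambda}=\kappa\sum_z\pi_zu_{z,\sigma}+\tfrac14\Big(1-\sum_z\pi_z^2\Big).\tag{A.8}$$

By Lemma A.5 and convexity, $\int q_{\pi,\lambda}\,dx\le1$. Taking $\lambda=0$ and $\pi$ concentrated on a cell of rank $0$ containing $\vartheta$ gives $f(\cdot-\vartheta)\le\Gamma q_{\pi,\lambda}$, with $\Gamma$ independent of $\vartheta$.

For given $\pi$, the expectation of (A.8) has a unique maximizer $\lambda$. Up to a constant, the maximum is $\kappa\sum\pi_zV(z)-\frac14\sum\pi_z^2$. Moving the mass of a cell that is not good to a best cell increases this expression. By strict concavity it therefore has a unique maximizer $\pi$, carried by good cells.

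Let $H$ consist of the pairs $(\pi,\lambda)$ with at most $126/\alpha$ positive $\pi_z$ and at most $2/\alpha$ intervals satisfying $0<\lambda_I<\pi(I)$. By Lemma A.6 and (A.4), $H$ contains the maximizer for every $G$. This proves B3.

Metrize $H$ by the $\ell^1$ distance of the coordinates plus the $L^1(G_0)$ distance of the functions (A.8). Then B1 holds. The space $H$ is a countable union of compact polytopes of dimension at most $128/\alpha$, each with its usual topology. By (A.5), the maximizers for the mixtures of finitely many distributions lie in finitely many of these polytopes. This proves B2.

Finally we use two results from Hurewicz and Wallman (1941), Chapters III and V. A separable metric space which is a countable union of closed sets of dimension at most $d$ has dimension at most $d$. Such a space is homeomorphic to a subset of $R^{2d+1}$. Consequently,

$$D(f)\le256/\alpha+1\le C(1+1/\nu).\qquad\square$$

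### A.3. Proof of sufficiency in Theorem 3.2

We add further building blocks to those of Appendix A.2. Put $\ell_\vartheta=\log f(\cdot-\vartheta)$ and $\iota=\int f'^2/f\,dx\in(0,\infty)$. Translates of $f$ at distance $2\delta$ have affinity $1-\iota\delta^2/2+o(\delta^2)$. So for a small fixed $\delta>0$, the functions

$$m_\vartheta=\tfrac12(\ell_{\vartheta-\delta}+\ell_{\vartheta+\delta})+\iota\delta^2/4$$

satisfy $\int e^{m_\vartheta}dx<1$, with an integral independent of $\vartheta$.

Let $\mathscr R$ be the disjoint union of the set of cells, the lattice $\delta^3\mathbb Z$ and the line $R^1$. To $t\in\mathscr R$ attach the function $v_t=\kappa u_{t,\sigma}$, $m_t$ or $\ell_t$, respectively. Put $k(t,t')=e^{-(t-t')^2}$ if both points belong to the line, and $k(t,t')=1_{\{t=t'\}}$ otherwise. This kernel is strictly positive definite.

There is a $c>0$ with

$$\int e^{(v_t+v_{t'})/2}dx\le1-c[1-k(t,t')].\tag{A.9}$$

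For two points of the line this follows from the expansion of the affinity, which is continuous, is less than $1$ at positive distances and vanishes at infinity. For all other pairs it follows from the Cauchy–Schwarz inequality, since one of the two functions has integral bounded away from $1$.

For a finitely supported probability $\pi$ on $\mathscr R$, with $\lambda$ and $\sigma$ as before, define

$$\log q_{\pi,\lambda}=\int v_t\,d\pi(t)+\varepsilon\Big(1-\iint k\,d\pi\,d\pi\Big),\tag{A.10}$$

where $0<\varepsilon<\min(c,\delta^3/2,\iota/16,1/4)$. We have $\exp\int v_t\,d\pi\le(\int e^{v_t/2}d\pi)^2$. Together with (A.9), this gives $\int q_{\pi,\lambda}\,dx\le1$. Point masses on the line give exactly the members of $\mathscr P_f$.

Fix $G$, use the optimal $\sigma$, and put $\Psi(t)=Ev_t$. This function is continuous. Its upper level sets are compact, uniformly over the mixtures of finitely many given distributions. Hence the strictly concave functional

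$$\int\Psi\,d\pi-\varepsilon\iint k\,d\pi\,d\pi$$

has a unique maximizer $\pi$ among all Borel probabilities on $\mathscr R$. By the first-order condition, each point of its support maximizes

$$t\mapsto\Psi(t)-2\varepsilon\int k(t,t')\,d\pi(t').\tag{A.11}$$

In particular, $\Psi\ge\max\Psi-2\varepsilon$ on the support. We show that the number of support points is bounded independently of $G$.

The cells in the support are good, so Lemma A.6 bounds their number.

Next, the function $\psi(\vartheta)=E\ell_\vartheta$ has three derivatives bounded uniformly in $G$. For a lattice point $\vartheta'$ nearest to $\vartheta$,

$$Em_{\vartheta'}=\psi(\vartheta)+\delta^2[\psi''(\vartheta)/2+\iota/4]+O(\delta^3).$$

So at a support point $\vartheta$ on the line, $\psi''(\vartheta)\le-\iota/2+O(\delta)$. If $\delta$ was chosen small enough, $\psi''\le-\iota/4$ on $[\vartheta-\delta,\vartheta+\delta]$. Since $|\partial_t^2k|\le2$, the function (A.11) is strictly concave there. The support points on the line are therefore at least $\delta$ apart.

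Every support point $\vartheta$ on the line or the lattice has $\psi(\vartheta)\ge\max\Psi-1$. This implies

$$G([\vartheta-2^{j_1},\vartheta+2^{j_1}])\ge\alpha.\tag{A.12}$$

Indeed, otherwise $\psi(\vartheta)\le\log C_f+\kappa(-E\phi_{\vartheta,j_1}+\alpha j_1)$. A cell $z$ of rank $0$ containing $\vartheta$ has $\Psi(z)\ge\kappa(-E\phi_{\vartheta,j_1}-1+20\alpha j_0)$, which is larger by more than $1$ for large $j_0$.

The points satisfying (A.12) are covered by at most $1/\alpha$ intervals of length $2^{j_1+2}$. Since the support points on the line and on the lattice are separated, the support has at most $M$ points, with $M$ independent of $G$.

Let $H$ consist of the pairs $(\pi,\lambda)$ such that $\pi$ has at most $M$ atoms, its atoms on the line are at least $\delta$ apart, and at most $2/\alpha$ intervals satisfy $0<\lambda_I<\pi(I)$. Then B3 holds. Metrize $H$ by the sum of the Prohorov distance of $\pi$, the $\ell^1$ distance of $\lambda$ and the $L^1(G_0)$ distance of (A.10). This gives B1. The pairs with $\pi$ carried by a fixed compact subset of $\mathscr R$ form a compact set, which gives B2.

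To bound the dimension, fix the discrete atoms and the number of atoms on the line. Prescribe $\lambda_I=0$ or $\lambda_I=\pi(I)$ for all but at most $2/\alpha$ of the intervals with $\pi(I)>0$. Require all weights to be at least $1/n$ and the atoms on the line to lie in $[-n,n]$. These choices represent $H$ as a countable union of compact sets of dimension at most $2M+2/\alpha$. The two theorems quoted in Appendix A.2 embed $H$ in a Euclidean space. □
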